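# Maximum likelihood of evolutionary trees: misfit and approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Maximum likelihood (ML) trees are NP-hard to approximate on arbitrary sequences, but can be found efficiently on sequences generated by a well-behaved tree. Real alignments lie between these extremes. Chor and Tuller (2005) asked where the intractability comes from, and which inputs escape it.

**Results:** We relate the approximability of ML to the misfit of the model. Fix $0<\eta\le 1/4$. Suppose that the sites of $n\ge1/\eta$ sequences are drawn independently from an *arbitrary* distribution within Kullback–Leibler divergence $\eta n$ of some tree.

(1) From $O(\log n)$ sites, a polynomial-time algorithm finds, with high probability, a tree whose log-likelihood is within $O(\sqrt\eta\log(1/\eta))$ of the maximum, per taxon and site. It also certifies this. Tree shape and edge lengths are unrestricted. The result holds for the general Markov model, and for every fixed irreducible rate matrix at stationarity, with or without a molecular clock or fixed positive rate categories.

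(2) Under the Jukes–Cantor model the guarantee scales down to sparse inputs, provided that the misfit scales with it, that distant taxa contribute little, and that the sequences are proportionally longer.

(3) In the two-state model it is NP-hard to achieve error $c\eta$ on inputs of misfit $\eta n$, for an absolute constant $c>0$.

## 1 INTRODUCTION

Maximum likelihood (Felsenstein, 1981) is a standard criterion for choosing an evolutionary tree. What is known about its complexity falls into two groups of results.

The first group concerns arbitrary inputs. Finding the ML tree is NP-hard, and so is approximating its log-likelihood within some constant factor (Chor and Tuller, 2005, 2006; Roch, 2006). Chor and Tuller (2005) gave an approximation algorithm for sparse inputs. Recently, Foroughmand-Araabi and Goliaei (2026) obtained the factor $2\ln4+\varepsilon$ for all inputs under symmetric models, and an approximation scheme when the topology is supplied. For general reversible models, molecular clocks and rate mixtures, their factor is $n+\varepsilon$.

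The second group concerns inputs generated by the model itself. A tree whose edges are neither too short nor too long can be recovered efficiently (Erdős *et al.*, 1999). For symmetric models with bounded, discretized edge lengths, polynomially many sites make the recovered tree the ML tree (Roch and Sly, 2017). The leaf distribution can be learned in total variation if there are two states (Cryan *et al.*, 2001; Choo *et al.*, 2022), or if the transition matrices are far from singular (Mossel and Roch, 2006). Without such a condition, learning is as hard as noisy parity (Mossel and Roch, 2006).

Chor and Tuller (2005) pointed to the space between these groups. Their hard instances do not come from a tree, while the reconstruction theorems are silent once the data deviate substantially from one. They asked what causes the hardness, and where in sequence space ML is tractable. The relevant deviations are large. An imperfect substitution model, or a small rate of sequencing and alignment errors, affects every taxon. One therefore expects a divergence proportional to $n$, which allows the total variation distance from every tree to be almost 1.

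We answer the question at this scale, for approximations that are accurate per character. Our algorithm returns a tree, together with a bound on the likelihood of *all* trees that is valid on every input. If the source is within divergence $\eta n$ of the model, the two log-likelihoods differ by $O(\sqrt\eta\log(1/\eta))$ per taxon and site (Theorem 3.6). So, on independently sampled sites, a run either proves that its tree is nearly optimal, or gives statistical evidence that no tree fits. To our knowledge, this is the first polynomial-time guarantee for ML tree search that tolerates a divergence linear in $n$ and has an error that vanishes with the misfit.

An error per character says little when substitutions are rare. For the Jukes–Cantor model we therefore prove a version at an arbitrary scale (Theorem 3.8). It gives a $(1+\varepsilon)$-approximation on slightly corrupted data from trees with comparable edge lengths, however short (Corollary 4.3). Finally, we show that some dependence on the misfit is necessary: error below a constant times $\eta$ is NP-hard (Theorem 3.10).

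The algorithm covers the taxa fractionally by small sets of low total entropy. It then uses this cover to price small subtrees, which it removes greedily. The main new step is Lemma 3.4, which shows that a fairly priced subtree exists whatever was removed earlier.

Several ingredients are borrowed. Cutting a tree into small subtrees follows the uprooting argument of Chor and Tuller (2005). Lemma 3.3 is a form of Shearer's inequality (Chung *et al.*, 1986; Madiman and Tetali, 2010). We use the concavity of the multilinear extension (Calinescu *et al.*, 2011) and the usual charging argument for greedy covering (Chvátal, 1979). Narasimhan and Bilmes (2004) used submodularity of entropy to learn fully observed graphical models. Hendy and Holland (2003) studied upper bounds on phylogenetic likelihoods.

## 2 MODEL, DEFINITIONS AND NOTATIONS

Let $V$ be a set of $n$ taxa and $\Sigma$ a fixed set of $q\ge2$ states. The input $S$ has one sequence of length $k$ per taxon, and $\hat\mu$ is the empirical distribution of its $k$ columns. Logarithms are to base 2, $H$ is entropy, and $D$ is Kullback–Leibler divergence. The marginal of a distribution $\mu$ on $K\subseteq V$ is $\mu_K$.

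**DEFINITION 2.1.** [*Models*] *A tree on $K$ is a rooted binary tree with leaf set $K$, a root distribution on $\Sigma$, and a transition matrix on each edge. We consider three models.*

1. *General Markov: the root distribution and the matrices are arbitrary. Put $\kappa=q$.*
2. *Stationary: an irreducible rate matrix with stationary distribution $\pi$ is fixed. The root has distribution $\pi$, and edges have lengths in $[0,\infty]$. An infinite edge draws a fresh state from $\pi$. Put $\kappa=1/\min_a\pi_a$.*
3. *Molecular clock: as in 2, but vertices have heights in $[0,\infty]$, leaves have height 0, and lengths are differences of heights. The edges immediately below a vertex of infinite height are infinite.*

We identify a tree with its leaf distribution $Q$. Edges of length zero let us represent multifurcations and taxa at internal vertices. In the *Jukes–Cantor* model, an edge changes the state with some probability $p\in[0,1-1/q]$, choosing the new state uniformly. The case $q=2$ is the Neyman model.

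For a tree $Q$ on $K$, its *loss* under $\mu$ is
$$\ell_\mu(Q)=\mathbb E_{x\sim\mu}[-\log Q(x_K)].$$
We write $\ell_S=\ell_{\hat\mu}$. The log-likelihood of a tree on $V$ is $-k\,\ell_S(Q)$, so ML seeks $\mathrm{OPT}(S)=\inf_Q\ell_S(Q)$.

**DEFINITION 2.2.** [*Misfit*] *The misfit of $\mu$ is $\Delta(\mu)=\inf_Q D(\mu\|Q)$, taken over the trees of the model. The input $S$ is $(t,\delta)$-close to $\mu$ if $\hat\mu_K$ and $\mu_K$ are within total variation distance $\delta$ whenever $|K|\le t$.*

The distribution $\mu$ is never given to an algorithm. Throughout, $\eta\in(0,1/4]$ is a constant, and
$$s=\lceil\eta^{-1/2}\rceil,\qquad t=\lceil\eta^{-1}\rceil,\qquad \varphi=\sqrt\eta\,\log(1/\eta).$$
We assume that $n\ge t$.

**DEFINITION 2.3.** *A polymatroid is a nondecreasing submodular function $f$ on the subsets of $V$, with $f(\emptyset)=0$. We write $f(K\mid U)=f(K\cup U)-f(U)$, which is nonincreasing in $U$. A fractional partition gives weights $z_J\ge0$ to nonempty sets $J\subseteq V$, with $\sum_{J\ni v}z_J=1$ for every $v$.*

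The function $K\mapsto H(\mu_K)$ is a polymatroid. In computations we round entropies down and losses up, to $O(\log nk)$ bits. This keeps all certificates valid, and the rounding errors are absorbed by the error terms below.

## 3 RESULTS

### 3.1 Cutting and joining trees

In each model, a marginal of a tree is a tree. So is the product of trees on disjoint sets of taxa: join their roots by edges that forget the parent's state. The next lemma is an approximate converse.

**LEMMA 3.1.** *Let $2\le r\le n$ and let $Q$ be a tree on $V$. One can delete fewer than $2n/r$ edges so that each component contains between 1 and $r$ taxa. The resulting partition $\mathcal P$ of $V$ has at most $3n/r$ blocks, and there are trees $Q_P$ on its blocks such that*
$$Q(x)\le\prod_{P\in\mathcal P}\kappa\,Q_P(x_P)\qquad\text{for all }x.\tag{1}$$

**PROOF.** While the component of the root has more than $r$ taxa, take a lowest vertex in it with more than $r/2$ of those taxa below it. This vertex has at most $r$ of them below it, so it is not the root. Delete the edge above it. Each deletion detaches more than $r/2$ taxa, which gives both counts.

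In the sum over ancestral states that defines $Q(x)$, replace the root probability and the transition probabilities of the deleted edges by 1. The sum now factors over the components. The factor of $P$ is $\sum_a\Pr(x_P\mid a)$, where $a$ is the state at the top of its component. This is at most $\kappa Q_P(x_P)$ if the top vertex is given the uniform distribution in model 1, and $\pi$ in models 2 and 3. In the latter two, $Q_P$ is simply the marginal of $Q$. ∎

**LEMMA 3.2.** *For $|K|\le t$ there is a finite set $\mathcal N_K$ of strictly positive trees on $K$, depending only on the model, $\eta$ and $|K|$, with the following property. For every tree $Q$ on $K$, some $Q'\in\mathcal N_K$ satisfies $Q'\ge2^{-\eta}Q$ pointwise.*

**PROOF.** Pass every leaf through one fixed transition matrix whose diagonal entries are at least $2^{-\eta/2t}$, and whose entries are all at least some $m>0$. In models 2 and 3, do this by lengthening all leaf edges by the same small amount. The new tree is at least $2^{-\eta/2}Q$, and at least $m^t$, at every point. The logarithms of these smoothed distributions form a bounded subset of $\mathbb R^{\Sigma^K}$. Take a finite $\eta/2$-net of that subset in the maximum norm. ∎

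### 3.2 Rounding a fractional partition

By Lemma 3.1, a good partition into small subtrees exists. Finding the best such partition is a set partitioning problem. We show that it can be solved approximately when its cost is close to the entropy of the source.

In this subsection $f$ is any polymatroid. For a fractional partition $z$, define
$$\Psi(U)=\sum_J z_J\,f(J\cap U).$$

**LEMMA 3.3.** *The function $\Psi(U)-f(U)$ is nonnegative and nondecreasing in $U$.*

**PROOF.** It vanishes at $\emptyset$. For $v\notin U$,
$$\Psi(U\cup\{v\})-\Psi(U)=\sum_{J\ni v}z_Jf(v\mid J\cap U)\ge f(v\mid U).\qquad∎$$

The lemma applies in particular to ordinary partitions.

**LEMMA 3.4.** *Let $z$ be supported on sets of size at most $s$, with $\Psi(V)\le f(V)+B$. Let $\mathcal P$ be a partition of $V$ with $\sum_{P\in\mathcal P}f(P)\le f(V)+A$. Then for every $U\subseteq V$,*
$$\sum_{P\in\mathcal P}\big[\Psi(U)-\Psi(U\setminus P)\big]\ \ge\ f(U)-(8s+1)A-2B.$$

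In our application $B$ has order $n/s$, so it is essential that $B$ is not multiplied by $s$.

**PROOF.** Replace every block $P$ by $P\cap U$. By Lemma 3.3,
$$\sum_Pf(P)\le f(U)+A,\qquad\text{and}\qquad \Psi(W)\le f(W)+B\ \text{ for all }W.$$
Keep each block independently with probability $p$, and let $W_p$ be the union of the kept blocks. By subadditivity,
$$\mathbb E f(W_p)\le p\,(f(U)+A).\tag{2}$$
Put $F(p)=\mathbb E\Psi(W_p)$. This is a polynomial with $F(0)=0$ and
$$F'(p)=\sum_Jz_J\sum_P\mathbb E\,f\big(J\cap P\ \big|\ (J\cap W_p)\setminus P\big).\tag{3}$$
Each term is nonincreasing in $p$, so $F$ is concave. The quantity to be bounded is $F'(1)$. Let $\lambda=1/(4s)$. We prove three estimates.

First, Lemma 3.3 and (2) give
$$F(1)-F(1-\lambda)\ge f(U)-\mathbb Ef(W_{1-\lambda})\ge\lambda f(U)-A.$$
By concavity,
$$F'(1-\lambda)\ge f(U)-4sA.\tag{4}$$

Second, concavity and (2) give
$$F'(1/2)\le2F(1/2)\le 2\,\mathbb Ef(W_{1/2})+2B\le f(U)+A+2B.\tag{5}$$

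Third, we claim that
$$F'(1-\lambda)-F'(1)\le\tfrac12\big[F'(1/2)-F'(1)\big].\tag{6}$$
Fix $J$ and $P$ in (3). At most $s$ other blocks meet $J$. For a collection $\mathcal D$ of them, let
$$\psi(\mathcal D)=f\big(J\cap P\ \big|\ (J\cap U)\setminus(P\cup\textstyle\bigcup\mathcal D)\big)-f\big(J\cap P\ \big|\ (J\cap U)\setminus P\big).$$
This function is nonnegative and nondecreasing, and $\psi(\emptyset)=0$. Let $\mathbb E_\alpha$ denote expectation when each of these blocks enters $\mathcal D$ independently with probability $\alpha$. Summing over these blocks $P'$,
$$\mathbb E_\lambda\psi\le\lambda\sum_{P'}\mathbb E_\lambda[\psi\mid P'\in\mathcal D]\le\lambda\sum_{P'}\mathbb E_{1/2}[\psi\mid P'\in\mathcal D]\le2\lambda s\,\mathbb E_{1/2}\psi=\tfrac12\mathbb E_{1/2}\psi.$$
Multiplying by $z_J$ and summing over $J$ and $P$ proves (6).

Inequality (6) says that $F'(1)\ge2F'(1-\lambda)-F'(1/2)$. Substituting (4) and (5) completes the proof. ∎

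We can now describe the procedure **Peel**. Its input consists of numbers $\hat f(K)$ and $\hat c(K)$ for $|K|\le t$, both zero on $\emptyset$. They will be the empirical entropy of $K$ and the loss of the best tree found on $K$.

1. Find a fractional partition $z$, supported on sets of size at most $s$, that minimizes $\sum_Jz_J\hat f(J)$. Let $\Lambda$ be the value of this linear program, and put $\hat\Psi(U)=\sum_Jz_J\hat f(J\cap U)$.
2. Set $U=V$. While $U\neq\emptyset$, choose a nonempty $K\subseteq U$ with $|K|\le t$ that minimizes
$$\frac{\hat c(K)-\big[\hat\Psi(U)-\hat\Psi(U\setminus K)\big]}{|K|},\tag{7}$$
and remove $K$ from $U$.
3. Return $\Lambda$ and the partition $\mathcal K$ formed by the removed sets.

**LEMMA 3.5.** *Let $f$ be a polymatroid. Let $c$ be a function on sets of size at most $t$, with $c(\emptyset)=0$ and $c(\{v\})\le b$ for all $v$. Suppose that $|\hat f-f|\le\xi$ and $\hat c\le c+\xi$ on these sets. Suppose also that there are partitions $\mathcal P$ and $\mathcal R$, with blocks of size at most $t$ and $s$ respectively, such that*

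*(i) $\sum_{P\in\mathcal P}f(P)\le f(V)+A$;*

*(ii) $\sum_{R\in\mathcal R}f(R)\le f(V)+B$;*

*(iii) $\sum_{P\in\mathcal P}c(P\cap U)\le f(U)+B$ for every $U\subseteq V$.*

*If $\xi=O(\eta b)$, $A=O(\eta nb)$ and $B=O(\sqrt\eta\,nb)$, then*
$$|\Lambda-f(V)|=O(\sqrt\eta\,nb)\qquad\text{and}\qquad\sum_{K\in\mathcal K}\hat c(K)\le\Lambda+O(\varphi\,nb).$$

**PROOF.** Since $\sum_Jz_J\le n$, we have $|\Lambda-\Psi(V)|\le\xi n$. The partition $\mathcal R$ is feasible in step 1, so $\Lambda\le f(V)+B+\xi n$. Together with Lemma 3.3, this gives the first assertion. It also gives $\Psi(V)\le f(V)+B+2\xi n$.

Consider an iteration with remaining set $U$, and first evaluate (7) with $c$ and $\Psi$ in place of $\hat c$ and $\hat\Psi$. By (iii) and Lemma 3.4, the numerators of the nonempty sets $P\cap U$ sum to at most
$$\Gamma=(8s+1)A+3B+4\xi n=O(\sqrt\eta\,nb).$$
Their sizes sum to $|U|$, so one of them has ratio at most $\Gamma/|U|$. Also, every singleton has ratio at most $b$.

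The sets $J$ that meet a given $K$ have total weight at most $|K|$. Restoring $\hat c$ and $\hat\Psi$ therefore raises a ratio by at most $3\xi$. Hence the chosen set has ratio at most $3\xi+\min(b,\Gamma/|U|)$.

Over all iterations, the decrements of $\hat\Psi$ sum to $\Lambda$. Therefore
$$\sum_{K\in\mathcal K}\hat c(K)\le\Lambda+3\xi n+\sum_{i=1}^n\min(b,\Gamma/i).$$
The last sum is at most $\Gamma\,(1+\max\{0,\ln(nb/\Gamma)\})=O(\varphi\,nb)$. ∎

### 3.3 Approximation for inputs of small misfit

**THEOREM 3.6.** *Fix a model from Definition 2.1, and $\eta\in(0,1/4]$. There are $\delta>0$ and a deterministic algorithm, running in time $n^{O(1/\eta)}\mathrm{poly}(k)$, that returns a tree $\hat Q$ and a number $L$ such that*
$$L\le\mathrm{OPT}(S)\le\ell_S(\hat Q)$$
*for every input $S$ with $n\ge t$. If $S$ is $(t,\delta)$-close to a distribution $\mu$ with $\Delta(\mu)\le\eta n$, then*
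$$\ell_S(\hat Q)-L=O(\varphi n)\qquad\text{and}\qquad D(\mu\|\hat Q)=O(\varphi n).$$
*The constants in these two bounds depend only on $\kappa$.*

**PROOF.** Put $b=\log\kappa\ge1$. Run Peel with
$$\hat f(K)=H(\hat\mu_K),\qquad\hat c(K)=\min_{Q\in\mathcal N_K}\ell_S(Q).$$
Let $\hat Q$ be the product of the minimizing trees over $K\in\mathcal K$, so that $\ell_S(\hat Q)=\sum_K\hat c(K)$. Let $L=\Lambda-3nb/s$.

For any tree $Q$, Lemma 3.1 with $r=s$ gives a partition $\mathcal R$ with
$$\ell_S(Q)\ge\sum_{R\in\mathcal R}\ell_S(Q_R)-3nb/s\ge\sum_{R\in\mathcal R}\hat f(R)-3nb/s\ge L.$$
Thus the certificate is valid on every input.

Choose $\delta$ so that $(t,\delta)$-closeness changes the entropy of each set of at most $t$ taxa, and the loss of each tree in each $\mathcal N_K$, by at most $\eta$. This is possible because the nets are finite and strictly positive. Define
$$f(K)=H(\mu_K),\qquad c(K)=f(K)+\Delta(\mu_K).$$
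Thus $c(K)$ is the infimum of $\ell_\mu$ over trees on $K$. Then $c(\{v\})\le b$, and by Lemma 3.2 we may take $\xi=2\eta$.

Take $Q^*$ with $D(\mu\|Q^*)\le2\eta n$. Apply Lemma 3.1 to $Q^*$ with $r=t$ and with $r=s$, obtaining $\mathcal P$ and $\mathcal R$. By (1),
$$\sum_{P\in\mathcal P}c(P)\le f(V)+A,\qquad\sum_{R\in\mathcal R}c(R)\le f(V)+B,$$
where $A=2\eta n+3nb/t$ and $B=2\eta n+3nb/s$. Since $f\le c$, conditions (i) and (ii) of Lemma 3.5 hold. For (iii), write
$$\sum_Pc(P\cap U)-f(U)=\Big[\sum_Pf(P\cap U)-f(U)\Big]+\sum_P\Delta(\mu_{P\cap U}).$$
The bracket is nondecreasing in $U$ by Lemma 3.3. So is the last sum, because marginals of trees are trees and marginalization does not increase divergence. The whole expression is therefore at most its value at $U=V$, which is at most $A\le B$.

Lemma 3.5 now gives $\ell_S(\hat Q)\le\Lambda+O(\varphi n)$, and the first bound follows. It also gives
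$$\ell_\mu(\hat Q)\le\ell_S(\hat Q)+\eta n\le H(\mu)+O(\varphi n),$$
which is the second. ∎

In particular, on such inputs with $\mathrm{OPT}(S)=\Omega(n)$, the approximation ratio for the log-likelihood is $1+O(\varphi)$.

### 3.4 Approximation for sparse inputs

When substitutions are rare, the optimal loss is much smaller than $n$. For the Jukes–Cantor model without a clock, we now replace the unit of one bit per taxon by an arbitrary unit $b$.

Identify $\Sigma$ with $\mathbb Z_q$. The *pattern* of a column on a nonempty set $K$ is $x_K$ up to addition of a constant. A tree $Q$ on $K$ gives this pattern probability $qQ(x_K)$. We use the *reduced loss* $\ell^\circ=\ell-\log q\ge0$, and denote its optimum by $\mathrm{OPT}^\circ$. An approximation ratio for $\ell^\circ$ implies the same ratio for $\ell$.

Suppose that deleting some edges of $Q$ partitions the taxa into $\mathcal P$. The patterns on different blocks depend on the state increments along disjoint sets of edges, so they are independent under $Q$. They are also determined by the pattern on $V$. Hence, for the marginals $Q_P$ and every distribution $\nu$,
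$$\sum_{P\in\mathcal P}\ell^\circ_\nu(Q_P)\le\ell^\circ_\nu(Q).\tag{8}$$

Let $H^\circ_\nu(K)$ be the entropy of the pattern on $K$ under $\nu$. Let $d_\nu(u,v)$ be the least reduced loss of a tree on $\{u,v\}$. Explicitly, $d_\nu(u,v)=h_q(\min\{\nu(x_u\ne x_v),1-1/q\})$, where
$$h_q(p)=p\log\frac{q-1}{p}+(1-p)\log\frac1{1-p}.$$
We measure the contribution of distant taxa by
$$X_\nu(b)=\min_T\sum_{uv\in T}\max\{d_\nu(u,v)-b,\,0\},$$
where $T$ ranges over the spanning trees of the complete graph on $V$. A minimum spanning tree for $d_\nu$ attains it.

Put $\theta=\eta/t$ and $G=\lceil4tq/(\theta b)\rceil$. Let $\mathcal G_K$ consist of the trees on $K$ whose edge probabilities are positive multiples of $(1-1/q)/G$.

**LEMMA 3.7.** *There is $C_1=C_1(q,\eta)$ with the following property. Let $0<b\le\log q$, and let $S$ consist of $k\ge C_1b^{-1}\log(2q/b)\log n$ independent columns from $\mu$. With probability at least $1-1/n$, every nonempty $K$ with $|K|\le t$ satisfies*
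$$|H^\circ_{\hat\mu}(K)-H^\circ_\mu(K)|\le3\theta\,(b+H^\circ_\mu(K)),$$
$$b+\min_{Q\in\mathcal G_K}\ell^\circ_S(Q)\le(1+3\theta)\big(b+\min_Q\ell^\circ_\mu(Q)\big),$$
*where the last minimum is over all trees on $K$.*

**PROOF.** Call a distribution on patterns *smooth* if its probabilities are all at least $(qG)^{-2t}$. Trees in $\mathcal G_K$ are smooth. Rounding the edge probabilities of a tree up to the grid loses a factor of at most $1+q/G$ on each of fewer than $2t$ edges. This adds at most $\theta b$ to any loss. Likewise, any distribution on patterns becomes smooth, at a cost of at most $\theta b$, when mixed with the uniform distribution at weight $1/G$.

By Bernstein's inequality and a union bound, with probability at least $1-1/n$, every pattern $y$ on at most $t$ taxa satisfies
$$|\hat\mu(y)-\mu(y)|\le\theta\mu(y)+O_{q,\eta}(k^{-1}\log n).$$
Suppose that $C_1$ is large enough. Then a smooth distribution with cross-entropy $a$ under $\mu$ has cross-entropy within $\theta(a+b)$ of $a$ under $\hat\mu$. Entropy is the minimum of cross-entropy over all distributions. Both assertions follow by applying this estimate to the smoothed minimizers. ∎

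We also use the Dilworth truncation theorem (see Lovász, 1983). Let $g$ be defined on nonempty sets and satisfy the submodular inequality for every intersecting pair. The theorem states that
$$g^{\downarrow}(K)=\min\Big\{\sum_{Z\in\mathcal Z}g(Z):\ \mathcal Z\text{ is a partition of }K\Big\},\qquad g^\downarrow(\emptyset)=0,$$
is submodular.

**THEOREM 3.8.** *Fix $q$ and $\eta\in(0,1/4]$. A polynomial-time algorithm, given $S$ with $n\ge t$ and $b\in[1/k,\log q]$, returns a Jukes–Cantor tree $\hat Q$ and a number $L\le\mathrm{OPT}^\circ(S)$. Suppose that $S$ is sampled as in Lemma 3.7 from a distribution $\mu$ with*
$$\Delta(\mu)+X_\mu(b)\le\eta\,nb.$$
*Then, with probability at least $1-1/n$,*
$$\ell^\circ_S(\hat Q)-L=O(\varphi\,nb)\qquad\text{and}\qquad L\ge H^\circ_\mu(V)-O(\varphi\,nb),$$
*with absolute constants.*

**PROOF.** We charge $b$ for each separate piece of a solution. Define
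$$f=(b+H^\circ_\mu)^\downarrow,\qquad\hat f=(b+H^\circ_{\hat\mu})^\downarrow,$$
$$c=\big(b+\min_Q\ell^\circ_\mu(Q)\big)^\downarrow,\qquad\hat c=\big(b+\min_{Q\in\mathcal G}\ell^\circ_S(Q)\big)^\downarrow,$$
where the minima are over trees on the set in question. Since $G=O_{q,\eta}(k)$, we can compute $\hat f$ and $\hat c$ on sets of size at most $t$ in polynomial time.

*The algorithm.* Run Peel and put $L=\Lambda-3nb/s$. For any tree $Q$, Lemma 3.1 and (8) give a feasible partition of cost at most $\ell_S^\circ(Q)+3nb/s$. So $L\le\mathrm{OPT}^\circ(S)$.

The values $\hat c(K)$, $K\in\mathcal K$, specify a partition of $V$ into some number $m$ of pieces, each with a tree. Connect the pieces by $m-1$ edges of a minimum spanning tree for $d_{\hat\mu}$, giving each edge its optimal probability. All junctions are observed taxa, so reduced losses add. The resulting tree satisfies
$$\ell^\circ_S(\hat Q)\le\sum_{K\in\mathcal K}\hat c(K)+X_{\hat\mu}(b).\tag{9}$$

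*Sampling errors.* We have $f(K),c(K)\le|K|b$. On the event of Lemma 3.7 we may therefore take $\xi=3\theta tb=3\eta b$. The same lemma, applied to pairs, gives
$$X_{\hat\mu}(b)\le(1+3\theta)X_\mu(b)+6\theta nb=O(\eta nb).$$

*The polymatroid.* For $v\in K$, the pattern on $K$ is equivalent to $(x_u-x_v)_{u\in K}$. So $H^\circ_\mu$ is nondecreasing, and is submodular on intersecting pairs. Thus $f$ is submodular by the truncation theorem. It is nondecreasing because partitions can be restricted to subsets.

The pattern on $V$ is determined by the patterns on the $m$ blocks of any partition, together with the differences along $m-1$ connecting edges. These edges can be taken from a minimum spanning tree for $d_\mu$. Since $H^\circ_\mu(\{u,v\})\le d_\mu(u,v)$, we obtain
$$f(V)\ge H^\circ_\mu(V)-X_\mu(b).\tag{10}$$

*The partitions.* By compactness, some tree $Q^*$ attains $\Delta=\Delta(\mu)$. Passing to patterns gives $\ell^\circ_\mu(Q^*)\le H^\circ_\mu(V)+\Delta$. Obtain $\mathcal P$ from Lemma 3.1 with $r=t$. Obtain $\mathcal R$ by deleting both the edges for $r=t$ and those for $r=s$. Then $\mathcal R$ refines $\mathcal P$ and has at most $5n/s$ blocks. By (8) and (10),
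$$\sum_Pf(P)\le f(V)+\eta nb+3nb/t,\qquad\sum_Rf(R)\le f(V)+\eta nb+5nb/s.$$
These are conditions (i) and (ii).

For (iii), let $D_R$ be the divergence between the laws of the pattern on $R$ under $\mu$ and under $Q^*$. These patterns are independent under $Q^*$. So $\sum_RD_R$ is at most the divergence of their joint laws, which is at most $\Delta$.

Every nonempty $Z\subseteq R$ has $\ell^\circ_\mu(Q^*_Z)\le H^\circ_\mu(Z)+D_R$. A partition of $R\cap U$ has at most $s$ blocks, so $c(R\cap U)\le f(R\cap U)+sD_R$. The function $c$ is subadditive on disjoint sets. With Lemma 3.3, this gives
$$\sum_Pc(P\cap U)\le\sum_Rf(R\cap U)+s\Delta\le f(U)+\eta nb+5nb/s+s\eta nb.$$
Thus (iii) holds with $B=O(\sqrt\eta\,nb)$. Lemma 3.5, (9) and (10) give both conclusions. ∎

### 3.5 Hardness at every level of misfit

The hard instances of Chor and Tuller (2005) have optimal loss $o(n)$, so they do not exclude a small error per character. We make the vertex cover strings of Day *et al.* (1986) dense. The comparison of likelihood with parsimony follows Tuffley and Steel (1997) and Roch (2006), but we apply it only inside pieces of bounded size.

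There is $\gamma>0$ for which the following problem is NP-hard (Berman and Karpinski, 1999). Given a graph with $N$ vertices and maximum degree 3, and an integer $a\le N$, distinguish $\tau\le a$ from $\tau\ge a+\gamma N$, where $\tau$ is the size of a minimum vertex cover. Subdividing every edge twice increases $\tau$ by the number of edges. So, after decreasing $\gamma$, we may assume that the graph has no triangles.

Let the graph have $m$ edges. Associate with each edge its incidence string in $\{0,1\}^N$, and add the zero string. These are our $n_0=m+1\le3N$ taxa. For a set $K$ of them, let $\mathrm{pars}(K)$ be the least total Hamming length of a tree containing their strings. The following fact is due to Day *et al.* (1986).

**LEMMA 3.9.** *The parsimony score of all $n_0$ strings is at least $m+\tau$.*

**PROOF.** Take a tree of length $w$. Contract and subdivide edges until all have length one, and root the tree at the zero string. There are $w$ non-root vertices, and $m$ of them are the edge taxa. The parent of an edge taxon has one or three 1's, so it is among the other $w-m$. As there are no triangles, edge taxa with a common parent share an endpoint. Choosing one such endpoint per parent gives a vertex cover. ∎

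**THEOREM 3.10.** *There is an absolute constant $c_0>0$ such that the following holds in the Neyman model, for every $\eta\in(0,1/4]$. It is NP-hard to find a tree $Q$ with $\ell_S(Q)\le\mathrm{OPT}(S)+c_0\eta n$, even when $\Delta(\hat\mu)\le\eta n$.*

Such inputs satisfy the hypothesis of Theorem 3.6 with $\mu=\hat\mu$.

**PROOF.** Fix an integer $r\ge144/\gamma$, and a small negative power of two $p$, to be chosen below. We may assume that $n_0\ge r$. Let $y_1,\dots,y_N$ be $2r$-wise independent bits, each equal to 1 with probability $p$. They can be realized on a uniform sample space of polynomial size, by evaluating a random polynomial of degree less than $2r$ over a field of characteristic 2. Each sample point gives one column of $S$. In that column the zero taxon has state 0, and the taxon $uv$ has state $y_u\oplus y_v$.

For an upper bound, put the zero taxon at the root. Give it a child with state $y_u$ for each $u$ in a minimum vertex cover. Attach each edge taxon to an endpoint that covers it, and give all these tree edges probability $p$. This one choice of ancestral states shows that
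$$\mathrm{OPT}^\circ(S)\le(m+\tau)\,h_2(p).\tag{11}$$

For a lower bound, consider a set $K$ of between 2 and $r$ taxa, and a tree $Q$ on $K$ of least loss. A path through the taxa shows that $\ell^\circ_S(Q)\le r\,h_2(4p)$. For small $p$, at least half the columns are constant on $K$. The constant pattern therefore has probability at least $1-\beta$ under $Q$, where $\beta=2r\,h_2(4p)$. Every edge lies on a path between two leaves, and these disagree with probability at least that of the edge. So all edge probabilities are at most $\beta$. A pattern that requires $j$ changes on this tree consequently has probability at most $(2r\beta)^j$.

At most $2r$ of the bits $y_u$ affect $K$. For each of them, the event that it alone equals 1 has frequency at least $p(1-p)^{2r}$. These events are disjoint, and on the event for $u$ the column on $K$ is coordinate $u$ of the incidence strings. Therefore
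$$\ell^\circ_S(Q)\ge p(1-p)^{2r}\log\frac1{2r\beta}\cdot\mathrm{pars}(K)=(1-o(1))\,h_2(p)\,\mathrm{pars}(K).$$
Here $o(1)$ tends to zero with $p$ and does not depend on the graph. The bound is trivial for singletons.

Cut an optimal tree on all the taxa by Lemma 3.1. Any two incidence strings are at distance at most 4. So parsimony trees for the blocks can be joined at a total cost of at most $12n_0/r\le\gamma N/4$. By (8) and Lemma 3.9,
$$\mathrm{OPT}^\circ(S)\ge(1-o(1))\,(m+\tau-\gamma N/4)\,h_2(p).\tag{12}$$
For a small enough constant $p$, the bounds (11) and (12) separate the two cases of the vertex cover problem by at least $\gamma Nh_2(p)/2$.

Finally, add copies of the zero taxon until $n=\lceil n_0/\eta\rceil$. The optimum does not change, since copies can be attached by edges of length zero and deleting taxa cannot increase the loss. The uniform distribution on the original taxa shows that $\Delta(\hat\mu)\le\mathrm{OPT}(S)\le n_0\le\eta n$. Since $\eta n\le6N$, the gap exceeds $2c_0\eta n$ for $c_0=\gamma h_2(p)/25$. The loss of a given tree can be evaluated in polynomial time (Felsenstein, 1981), so a tree within $c_0\eta n$ of the optimum distinguishes the two cases. ∎

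## 4 SAMPLED AND CORRUPTED DATASETS

### 4.1 Short sequences with errors

By Hoeffding's inequality and a union bound, $k\ge C_2\log n$ independent columns from $\mu$ are $(t,\delta)$-close to $\mu$ with probability at least $1-1/n$. Here $C_2$ depends only on the model and $\eta$. Thus Theorem 3.6 needs only logarithmically many sites.

Arbitrary errors at a small rate produce small misfit. Say that $\mu$ is a *$\gamma$-corruption* of a tree $Q$ if $x\sim\mu$ and $y\sim Q$ can be coupled so that they differ in at most $\gamma n$ taxa on average. The errors may depend on each other and on the whole column. They may also be concentrated on a few taxa.

**COROLLARY 4.1.** *Consider the general Markov model, or the Jukes–Cantor model with or without a clock. Fix a sufficiently small $\gamma>0$. If $\mu$ is a $\gamma$-corruption of any tree, then $\Delta(\mu)\le2nh_q(\gamma)$. Hence, from $O(\log n)$ independent sites, Theorem 3.6 achieves a certified error of $O(\sqrt\gamma\log^{3/2}(1/\gamma))$ per taxon and site, with probability at least $1-1/n$.*

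**PROOF.** Fano's inequality and concavity give $H(y\mid x)\le nh_q(\gamma)$, so $H(x)\ge H(y)-nh_q(\gamma)$. Form $Q'$ from $Q$ by appending to each leaf a Jukes–Cantor edge of probability $\gamma$. If $x$ and $y$ differ in $j$ taxa, then
$$Q'(x)\ge Q(y)\,\big(\gamma/(q-1)\big)^j(1-\gamma)^{n-j}.$$
Thus $\ell_\mu(Q')\le H(y)+nh_q(\gamma)\le H(x)+2nh_q(\gamma)$. Take $\eta=2h_q(\gamma)$. ∎

### 4.2 Rates across sites

Extend model 2 or 3 by finitely many fixed positive rates, with fixed probabilities that are all at least $w>0$. Each site draws one rate, which multiplies all edge lengths. Write $Q^i$ for the leaf distribution at rate $i$, and $Q$ for the mixture. Loss and misfit now refer to the mixture. The discrete gamma model with a given shape is an example.

**COROLLARY 4.2.** *For each such model and each $\eta\in(0,1/4]$, there are $C_3$ and a polynomial-time algorithm that returns a tree $\hat Q$ and a number $L\le\mathrm{OPT}(S)$. If $S$ has at least $C_3\log n$ independent columns from a distribution $\mu$ with $\Delta(\mu)\le\eta n$, then $\ell_S(\hat Q)-L=O(\varphi n)$ with probability at least $1-1/n$. The constant in this bound depends only on $\kappa$ and $w$.*

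**PROOF.** The constructions of Section 3.1 work simultaneously for all the rates. In particular,
$$Q(x)\le\max_iQ^i(x)\le\prod_P(\kappa/w)\,Q_P(x_P).$$
With $\Lambda$ computed as in Theorem 3.6, the number $L=\Lambda-(3n/s)\log(\kappa/w)$ is therefore a valid bound. When $S$ is close to $\mu$, Lemma 3.3 gives $L\ge H(\mu)-O(\sqrt\eta\,n)$.

Take $Q^*$ with $D(\mu\|Q^*)\le2\eta n$. Label each column $x$ with a rate $I$ drawn from its posterior under $Q^*$. By the chain rule for divergence,
$$\mathbb E[-\log Q^{*I}(x)]\le H(x\mid I)+2\eta n.$$
Suppose that the labels of the first $\lceil C_3\log n\rceil$ columns were known. Run the algorithm of Theorem 3.6 on these columns, with all entropies and losses conditioned on the label. Its analysis applies with
$$f(K)=H(x_K\mid I),\qquad c(K)=\inf_Q\mathbb E[-\log Q^I(x_K)],$$
because $f$ is a polymatroid and $c-f$ is nondecreasing. With high probability it produces a tree $Q$, joined from net trees by infinite edges, with
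$$\mathbb E[-\log Q^I(x)]\le H(x\mid I)+O(\varphi n)\le H(\mu)+O(\varphi n).$$

Now apply Hoeffding's inequality to all $k$ labelled columns, simultaneously for all net trees. With high probability, the average of $-\log Q^I(x)$ over the whole input exceeds this expectation by at most $\eta n$. Forgetting the labels costs at most $\log(1/w)$. Hence $\ell_S(Q)\le H(\mu)+O(\varphi n)$.

The first $\lceil C_3\log n\rceil$ columns have only polynomially many labellings. The algorithm tries them all and keeps the tree of least loss on $S$. ∎

### 4.3 Rare substitutions

The conditions of Theorem 3.8 hold for well-behaved trees at every mutation rate, even in the presence of errors.

**COROLLARY 4.3.** *For all $q$, $\rho\ge1$ and $\varepsilon>0$, there are $\gamma>0$, $C_4$ and a polynomial-time algorithm with the following property. Let $Q$ be a binary Jukes–Cantor tree with all edge probabilities in $[p,\rho p]$. Obtain $\mu$ by altering the state of each taxon with probability at most $\gamma p$, with arbitrary dependence. For large $n$, given $p$ and at least $C_4p^{-1}\log n$ independent sites, the algorithm finds a tree of reduced loss at most $(1+\varepsilon)\mathrm{OPT}^\circ(S)$, with probability at least $1-1/n$. None of the constants depends on $p$.*

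**PROOF.** Let $a(v)$ be the number of edges from a vertex $v$ to a nearest leaf below it. If $a(v)\ge i\ge1$, both children of $v$ have value at least $i-1$. So at most $2n2^{-i}$ vertices have $a(v)\ge i$.

For each pair of siblings $v,v'$, link their nearest descendant leaves. These links form a spanning tree on $V$. Put $h=h_q(p)$. By concavity of $h_q$, a link has $d_Q$-length at most $(a(v)+a(v')+2)\rho h$. For an integer $j\ge3$, let
$$b=\min\{(2j+2)\rho h,\ \log q\}.$$
If $b=\log q$, then $X_Q(b)=0$. Otherwise $X_Q(b)\le\rho h\sum_{i>j}2n2^{-i}\le2^{-j}nb$.

Let $h'=h_q(\gamma p)$. The inequalities $h\ge p\log((q-1)/p)\ge p$ give $h'\le\gamma\log(2e/\gamma)\,h$. Choose $\gamma$ so that $4h'\le2^{-j}h$. The alterations increase each distance by at most $2h'$, and $\Delta(\mu)\le2nh'$ by the proof of Corollary 4.1. Thus Theorem 3.8 applies with $\eta=2^{1-j}$. Since $b\ge h$, it requires $O(p^{-1}\log n)$ sites. Its error is $O(j^22^{-j/2}\rho)\,nh$.

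A binary tree has $\lfloor n/2\rfloor$ edge-disjoint paths between leaves. Under $Q$, the differences along these paths are independent, and each has entropy at least $h$. Hence $H^\circ_\mu(V)\ge\lfloor n/2\rfloor h-nh'$. For large $j$, the second bound of Theorem 3.8 gives $L\ge nh/4$, and the error is at most $\varepsilon L$. ∎

## 5 DISCUSSION AND CONCLUSION

Consider the Neyman model, and assume that P $\ne$ NP. On inputs of misfit $\eta n$, the best error per character attainable in polynomial time lies between $c_0\eta$ and $O(\sqrt\eta\log(1/\eta))$. So it tends to zero exactly when the misfit per taxon does. The upper bound is unaffected by short edges, deep branches, singular transition matrices or a molecular clock, and it needs only logarithmically many sites. At this accuracy, the intractability of ML comes from violation of the model.

The results have limits. They concern likelihood, and do not assert that the returned topology is correct. Like the algorithm of Chor and Tuller (2005), ours assembles small subtrees, and the deep branching order can be lost within the permitted error. The running time is polynomial only for fixed $\eta$, and we have not implemented the algorithm. Its certificate does not depend on the tree, however, and can be compared with the output of any search heuristic.

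Three questions remain. The first is the true exponent of $\eta$. The square root arises from the factor $s$ in Lemma 3.4, which accounts for parity-like relations among many blocks. It may be avoidable in models that cannot express such relations. The second is whether Theorem 3.8 extends to sources whose distances span many scales, with the misfit measured relative to the optimal loss. The third is whether the exact ML topology of well-behaved data can be certified in polynomial time.
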